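# Minimax Online Regression against Almost Every Translate of a Besov Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online regression with adversarial losses against functions in $B^s_{pq}(\mathbb R^d)$, without the usual condition $s>d/p$. Under that condition the minimax rate does not depend on $p$, while for $s<d/p$ no regret exponent below one can be guaranteed. We show that this collapse comes only from exceptional alignments between the competitor and the inputs. On every input sequence, one polynomial-time forecaster competes with almost every translate of a Besov function at the rate of $s$-Hölder functions, even when the losses are tailored to the translate. We then determine the largest Hausdorff dimension of the set of translates at which a given rate fails. For $s<d/p$ and the rate $T^{1-\alpha}$, with $\alpha\le\min(s/d,1/2)$, this dimension is $(d-sp)/(1-\alpha p)$, and no forecaster does better. When $p\ge2$, equally spaced inputs attain this value, whereas i.i.d. uniform inputs give $d-sp$.

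## 1 Introduction

In online regression, a forecaster sees an input $x_t\in\mathcal X=[0,1)^d$, predicts $\hat y_t$, and then observes a convex loss $\ell_t$. Its regret against a function $f$ is
$$R_T(f)=\sum_{t=1}^T\ell_t(\hat y_t)-\sum_{t=1}^T\ell_t(f(x_t)).$$
For balls of $B^s_{pq}$ with $s>d/p$, the minimax regret is $T^{\rho(s/d)}$ up to logarithms [1, 2], where
$$\rho(\alpha)=\begin{cases}\max\{1-\alpha,\ 1/2\}&\text{for convex losses,}\\ \max\{1-\alpha,\ 1/(1+2\alpha)\}&\text{for exp-concave losses.}\end{cases}$$
Liautaud, Gaillard and Wintenberger [3] attain these rates with adaptive wavelet algorithms.

The index $p$ is absent from the rate, yet it decides whether there is a rate at all. Appendix D of [3] attributes the difficulty for $s<d/p$ to inputs that accumulate at the singularities of $f$. We ask **how exceptional such an alignment is**.

Fix $f$ and an infinite input sequence, and slide one against the other. For a position $u\in\mathbb R^d$, let $f_u=f(\cdot+u)$ and
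$$\bar R_T(u)=\sup_{\ell_1,\dots,\ell_T}R_T(f_u),\qquad
\mathcal E_\alpha=\Big\{u:\ \limsup_{T\to\infty}\frac{\log(1+\bar R_T(u))}{\log T}>\rho(\alpha)\Big\}.$$
The losses are chosen with knowledge of both $f$ and $u$, and the forecaster knows neither. The *exceptional set* $\mathcal E_\alpha$ consists of the positions at which the rate $T^{\rho(\alpha)}$ fails. We find that $s$ governs the regret at almost every position, while $p$ enters through the dimension of the exceptions. Table 1 compares the guarantees.

**Online regression with irregular competitors.** The guarantees of [3, 4] require bounded point evaluations. For $s<d/p$, [3, App. D] argues informally for the rate $T^{1-s/d}$ when the inputs are i.i.d. uniform or equally spaced, and the sequel [5] concerns i.i.d. data. A bound $T^{1-1/p}$ is stated for $s<d/p$ in [2, §5.8]. Our Appendix E shows that it cannot hold for all competitors.

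**Smoothed and universal learning.** Smoothed analysis handles discontinuous competitors by requiring each input to have a bounded density given the past [6, 7, 8]. It allows adaptive inputs and is uniform over the competitor class. Our guarantee concerns one competitor at a time. In exchange, it needs a single perturbation for the whole sequence, whose law may be singular. Universal learning [9, 10] gives consistency, without rates, under conditions on the input process.

**Traces and exceptional sets.** Restricting a Besov function to a regular set of dimension $\delta$ costs $(d-\delta)/p$ derivatives [11]. Almost every affine subspace in a parallel family avoids this loss [12]. Non-Lebesgue points have dimension at most $d-sp$ (see [13]), and for $s>d/p$ the points with Hölder exponent $H$ have dimension at most $d-p(s-H)$ [14]. Both expressions reappear below. The value $(d-sp)/(1-\alpha p)$ has a different origin, namely additive structure in the inputs. To our knowledge, exceptional sets for regret have not been studied before.

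**Table 1.** Regret exponents against $f\in B^s_{pq}$.

| Paper | Smoothness | Inputs | Positions | Exponent |
|---|---|---|---|---|
| [1, 2, 3] | $s>d/p$ | arbitrary | all | $\rho(s/d)$ |
| This work, Thms. 1–2 | $s>0$ | arbitrary, of dimension $\le\delta$ | almost all | $\rho(s/\delta)$ |
| This work, Thm. 2 | $s<d/p$ | arbitrary | outside dimension $\frac{d-sp}{1-\alpha p}$ | $\rho(\alpha)$, for $\alpha\le s/d$ |
| This work, Thm. 3 | $s<d/p$, $p\ge2$ | i.i.d. uniform | outside dimension $d-sp$ | $1-s/d$ |

**Context and notation.** Forecasters are deterministic and predict in $[-1,1]$, and $[\cdot]$ denotes clipping to this interval. Each loss is convex on $\mathbb R$, is 1-Lipschitz on $[-1,1]$, and has a minimizer in $[-1,1]$. We write $\ell'(a)\in[-1,1]$ for a subgradient of its restriction to $[-1,1]$. In the exp-concave case we also require, for a fixed $\kappa\in(0,1/4]$,
$$\ell(a)-\ell(b)\le \ell'(a)(a-b)-\kappa\,\ell'(a)^2(a-b)^2,\qquad a,b\in[-1,1].\tag{1}$$
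Exp-concavity implies (1) for some $\kappa>0$ [15], and convexity gives it with $\kappa=0$. The basic examples are $|a-y|$ and $(a-y)^2/4$ with $|y|\le1$.

Both classes contain the zero loss, so $\bar R_T$ is nonnegative and nondecreasing in $T$. It is Borel in $u$, being a lower semicontinuous function of $(f_u(x_t))_{t\le T}$.

Let $\mathcal D_j$ be the partition of $\mathcal X$ into half-open dyadic cubes of side $2^{-j}$. The parent of $Q$ is $Q^+$, and $N_Q=\#\{t\le T:x_t\in Q\}$. The inputs have *dimension at most* $\delta\in(0,d]$ if the whole sequence visits $O(2^{j\delta})$ cubes of $\mathcal D_j$. This always holds with $\delta=d$. Constants $c,C$ may depend on $d,s,p,\kappa$ and the integer $S$ below.

## 2 Background and function representation

Fix $s>0$, $1\le p<\infty$ and an integer $S>s$. Since $B^s_{pq}\subset B^s_{p\infty}$, we work with $q=\infty$. We use the equivalent norm [16, Ch. 5]
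$$\|f\|_{s,p}=\|f\|_p+\sup_{0<h\le2}h^{-s}\inf_g\big\{\|f-g\|_p+h^S\|D^Sg\|_p\big\}.\tag{2}$$
The same formula with $p=\infty$ defines the Hölder space $B^s_{\infty\infty}$.

**Point values.** Put $I_j(y)=y+2^{-j}[-1,1]^d$. We use any Borel version of $f$ that equals the limit of its means over $I_j(y)$ wherever a finite limit exists. The function may be unbounded.

**Local polynomial approximation.** We measure regularity by mean oscillations, as in [17], because they commute with translations. Define
$$\omega_j(y)=\min_{\deg P<S}\frac1{|I_j(y)|}\int_{I_j(y)}|f-P|,\qquad W_j=\sum_{l\ge j}\omega_l.$$
Let $P_Q$ be a best $L^1(Q)$ approximation of $f_u$ of degree less than $S$, and let $e_u(Q)$ be the mean of $|f_u-P_Q|$ over $Q$. Finally, let $\chi_j$ be the uniform density on $I_j(0)$, and let $1/p+1/p'=1$.

**Lemma 1.** Let $f\in B^s_{p\infty}$.

(a) For $j\ge-1$, we have $\|\omega_j\|_p\le C2^{-js}\|f\|_{s,p}$.

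(b) For $x\in Q\in\mathcal D_j$,
$$e_u(Q)\le2^d\omega_j(x+u),\qquad |f_u(x)-P_Q(x)|\le CW_j(x+u).$$
If $j\ge1$, then also $\sup_Q|P_Q-P_{Q^+}|\le Ce_u(Q^+)$.

(c) For $j\ge0$ and probability measures $\mu,\nu$,
$$\iint\omega_j(x+u)\,d\mu(x)\,d\nu(u)\le C2^{-js}\|f\|_{s,p}\,\|\chi_j*\mu*\nu\|_{p'}.$$

The proof is in Appendix A.

## 3 Competing with almost every translate

### 3.1 Algorithm: Chained Polynomial Betting

The forecaster takes only $S$ as a parameter. It predicts $0$ in round 1 and restarts on each epoch $T/2<t\le T$, where $T=2^n$ and $n\ge1$. The depth in this epoch is $J=n^2$.

**Local models.** For a cube $Q$ of level at most $J$, rescale $Q$ to $[0,1)^d$. Let $\mathcal H_Q$ consist of the functions $[P]$, where $P$ has degree less than $S$ and has coefficients in $T^{-1}\mathbb Z\cap[-T^2,T^2]$ in these coordinates.

**Tests.** A test $\tau$ is a stake $b_\tau(x,a)\in[-1/2,1/2]$, depending on the input $x$ and the prediction $a\in[-1,1]$. For $\eta\in\{2^i:|i|\le n+3\}$, we use two kinds.

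- An *anchor* has stake $\eta(a-h(x))\mathbf 1_Q(x)$, with $h\in\mathcal H_Q$ and $\eta\le1/4$.
- A *link* has stake $\frac12[2\eta(h(x)-h'(x))]\mathbf 1_Q(x)$, with $h\in\mathcal H_{Q^+}$ and $h'\in\mathcal H_Q$.

> **Algorithm 1 (one epoch).** Set all weights $w_\tau$ to 1. At each round:
> 1. Form the increasing affine function $G_t(a)=\sum_\tau w_\tau b_\tau(x_t,a)$, and compute its zero $z_t\in\mathbb R$.
> 2. Predict $\hat y_t=[z_t]$.
> 3. Set $g_t=\ell_t'(\hat y_t)$ if $\ell_t'(\hat y_t)G_t(\hat y_t)\le0$, and $g_t=0$ otherwise.
> 4. Update $w_\tau\leftarrow w_\tau(1+g_tb_\tau(x_t,\hat y_t))$.

Only tests whose cube contains $x_t$ are active. A round therefore takes polynomial time for fixed $S$ and $d$.

The ingredients are known: chaining [18], local experts on a dyadic tree [3], second-order updates with several learning rates [19, 20], defensive forecasting [4], and a gradient correction for constraints in the spirit of [21]. We combine them to obtain the following bound, which does not require $f$ to be continuous.

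### 3.2 Regret analysis of Chained Polynomial Betting (Alg. 1)

Put $\Phi(a,N)=a\sqrt N$ for convex losses and $\Phi(a,N)=\min\{1,a\sqrt N\}$ for exp-concave losses. With $T=2^n$ and $J=n^2$, define
$$\Psi_n(u)=n^4\Big(\Phi(1,T)+\sum_{j<J}\sum_{Q\in\mathcal D_j}\Phi(e_u(Q),N_Q)\Big)+\sum_{t\le T}\Big(W_J+\frac{W_0}{T}\Big)(x_t+u)+\|f\|_p.\tag{3}$$

**Proposition 1.** Algorithm 1 satisfies $\bar R_{2^n}(u)\le C\sum_{k=1}^n\Psi_k(u)$ for every $u$ and $n\ge1$.

The proof is in Appendix B. Our benchmark is $V_T$, the minimax regret against the unit ball of $B^s_{\infty\infty}$ for a forecaster that is given $x_1,\dots,x_T$ in advance.

**Theorem 1 (Hölder regret at almost every position).** Let $\|f\|_{s,p}\le1$. For every input sequence, every unit cube $U\subset\mathbb R^d$ and every $T=2^n$ with $n\ge1$, Algorithm 1 satisfies
$$\Big(\int_U\bar R_T(u)^p\,du\Big)^{1/p}\le Cn^7\,V_T.$$
Consequently, $\bar R_{2^n}(u)=O(n^9V_{2^n})$ for almost every $u$.

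Theorem 1 is proved in Appendix C. It assumes nothing about the inputs, which may converge to a point or lie on a null set. The index $p$ appears only as the integrability of the regret in the position.

## 4 The size and structure of the exceptional set

### 4.1 Sharp Hausdorff dimension

For inputs of dimension at most $\delta$, let $\alpha_0=\big(s-(d-\delta)/p\big)/\delta$, the trace smoothness divided by the dimension. For $0<\alpha\le s/\delta$, define
$$D(\alpha)=\begin{cases}
d-p(s-\alpha\delta)&\text{if }\alpha>\alpha_0,\\[2pt]
\dfrac{d-sp}{1-\alpha p}&\text{if }\alpha\le\alpha_0\text{ and }s<d/p,\\[8pt]
0&\text{if }\alpha\le\alpha_0\text{ and }s\ge d/p.
\end{cases}$$

**Theorem 2 (Dimension of the exceptions).** Let $0<\alpha\le s/\delta$.

(i) For every $f\in B^s_{p\infty}$ and all inputs of dimension at most $\delta$, the exceptional set of Algorithm 1 is Lebesgue-null and satisfies
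$$\dim_H\mathcal E_\alpha\le D(\alpha).$$
It is empty if $s>d/p$ and $\alpha\le\alpha_0$.

(ii) In the convex case, assume also $\alpha\le1/2$. For every $0<D<D(\alpha)$ there are inputs of dimension at most $\delta$ with the following property. For every forecaster, some bounded continuous $f\in B^s_{p\infty}$ has $\dim_H\mathcal E_\alpha\ge D$.

The restriction in (ii) loses nothing, since $\rho$ is constant beyond $1/2$ for convex losses. Upper bounds are proved in Appendix D and lower bounds in Appendix E.

**Crossing the embedding line.** Take $\delta=d$, so that $\alpha_0=s/d$. For $s>d/p$ there are no exceptions, which recovers the exponents of [3]. At $s=d/p$ the same exponents hold outside a set of dimension zero. For $s<d/p$, the dimension rises from $d-sp$ to $d$ as $\alpha$ rises from $0$ to $s/d$.

For example, an integrable function of bounded variation belongs to $B^1_{1\infty}$. If $d\ge2$ and $1-1/d\le r<1$, the positions at which its regret exponent exceeds $r$ form a null set of dimension at most $(d-1)/r$.

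**Low-dimensional inputs.** The theorem also improves on [3] when $s>d/p$ and $\delta<d$. It gives the exponent $\rho(\alpha_0)$ at every position, with $\alpha_0>s/d$. At almost every position it gives $\rho(s/\delta)$, with no trace loss.

**Stationary competitors.** Let $f$ be a measurable stationary random field with paths locally in $B^s_{1\infty}$, set to zero where its local means do not converge. On any fixed inputs, $\mathbb P(u\in\mathcal E_{s/\delta})$ does not depend on $u$. It vanishes by a smooth cutoff, part (i) and Fubini's theorem. So the exponent $\rho(s/\delta)$ holds almost surely against $f$ itself, for all losses.

### 4.2 Equally spaced versus random inputs

The second branch of $D(\alpha)$ has a simple explanation. Let the inputs form a grid of $T$ points, and let $f$ oscillate on cubes of side $h$ around the grid points. The Besov norm allows the amplitude $h^{s-d/p}T^{-1/p}$, which equals $T^{-\alpha}$ when $T=h^{-(d-sp)/(1-\alpha p)}$. Translating by a grid vector preserves the alignment, so the bad positions fill about $T$ cubes of side $h$. The next theorem shows that additive structure of this kind is responsible for the excess over $d-sp$.

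Call the inputs *equally spaced* if, for each $n$, the first $2^{nd}$ of them form the grid $2^{-n}\mathbb Z^d\cap\mathcal X$. The *Fourier dimension* $\dim_F E$ is the supremum of the $D\le d$ for which $E$ carries a probability measure with $|\hat\nu(\xi)|=O(|\xi|^{-D/2})$. For given inputs, put
$$\Delta(\alpha)=\inf_{\text{forecasters}}\ \sup_{f\in B^s_{p\infty}}\dim_H\mathcal E_\alpha.$$

**Theorem 3 (Role of additive structure).** Let $p\ge2$, $s<d/p$ and $0<\alpha\le s/d$.

(i) For equally spaced inputs, $\Delta(\alpha)=(d-sp)/(1-\alpha p)$.

(ii) For i.i.d. uniform inputs, $\Delta(\alpha)=d-sp$ almost surely.

(iii) For all inputs and all $f\in B^s_{p\infty}$, Algorithm 1 has $\dim_F\mathcal E_\alpha\le d-sp$. If the inputs are pairwise distinct, no forecaster guarantees a smaller bound.

Algorithm 1 attains the infimum in (i) and (ii).

The two designs treated together in [3, App. D] thus lie at opposite extremes. Among sequences of distinct inputs, equal spacing gives the largest value of $\Delta(\alpha)$ and uniform sampling gives the smallest.

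**Curved families of positions.** Let $d\ge2$, $p\ge2$ and $1/p<s<d/p$. Surface measure on a sphere has Fourier decay $|\xi|^{-(d-1)/2}$. The proof of (iii) then gives the exponent $1-s/d$ at almost every position on any sphere, whatever the inputs. On a flat piece of hyperplane, almost every position can have exponent at least $1-\frac{s-1/p}{d-1}$, which is strictly larger (Appendix E).

## Conclusion and perspectives

The condition $s>d/p$ protects the forecaster against a null set of alignments, and we have determined the largest dimension of that set at every rate. The set depends on $f$ and on the inputs, so an adversary who chooses the inputs after learning $u$ can still defeat the forecaster. We have not optimized the logarithmic factors or the degree of the running time. The analogue of Theorem 3 for $p<2$ remains open.

# Appendix

## A Proof of Lemma 1

**Part (a).** Put $h=2^{-j}$ and choose $g$ with $\|f-g\|_p+h^S\|D^Sg\|_p\le2h^s\|f\|_{s,p}$. By the Poincaré inequality, $\omega_j(y)$ is at most $C$ times the mean of $|f-g|+h^S|D^Sg|$ over $I_j(y)$. Averaging does not increase $L^p$ norms.

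**Part (b).** Replacing $f$ by $f_u$, we may take $u=0$. The first inequality follows from $Q\subset I_j(x)$. On any cube, the supremum of $|P|$ is at most $C$ times its mean when $\deg P<S$. Since $e_0(Q)\le2^de_0(Q^+)$, this gives the bound on $P_Q-P_{Q^+}$.

For the remaining inequality, assume $W_j(x)<\infty$ and let $\Pi_l$ attain $\omega_l(x)$. The same comparison of norms gives
$$\sup_{I_{l+1}(x)}|\Pi_{l+1}-\Pi_l|\le C\omega_l(x),\qquad \sup_Q|P_Q-\Pi_j|\le C\omega_j(x).$$
For $k\ge l\ge j$, telescoping bounds the mean of $|f-\Pi_l|$ over $I_k(x)$ by $CW_l(x)$. Hence all limit points of the means of $f$ over $I_k(x)$ lie within $CW_l(x)$ of $\Pi_l(x)$. As $W_l(x)\to0$, these means converge, and their limit is $f(x)$. Taking $l=j$ proves the claim.

**Part (c).** If $y'\in I_j(y)$, then $I_j(y)\subset I_{j-1}(y')$, so $\omega_j(y)\le2^d\omega_{j-1}(y')$. Averaging over $y'$ gives $\omega_j\le2^d\omega_{j-1}*\chi_j$. Integrate against $\mu*\nu$, and apply Hölder's inequality and (a). ∎

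## B Proof of Proposition 1

An epoch is the same as a run on rounds $1,\dots,T$ with zero losses in the first half. It therefore suffices to bound the regret of any run on $T=2^n$ rounds by $C\Psi_n(u)$. Clipping the competitor cannot increase its loss, so $R_T(f_u)\le R_T([f_u])\le2T$.

**Step 1: Controlling each test.** Let $\Lambda\le Cn^2$ be the logarithm of the number of tests. In round $t$ the total weight changes by $g_tG_t(\hat y_t)\le0$, so no weight exceeds $e^\Lambda$. Since $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$, every test satisfies
$$\sum_tg_tb_\tau(x_t,\hat y_t)\le\Lambda+\sum_tg_t^2b_\tau(x_t,\hat y_t)^2.\tag{4}$$
If the gradient is discarded, then either $\hat y_t=1$ and $\ell_t'(1)<0$, or $\hat y_t=-1$ and $\ell_t'(-1)>0$. In both cases $\hat y_t$ minimizes the loss. Thus (1) gives, in every round and for all $b\in[-1,1]$,
$$\ell_t(\hat y_t)-\ell_t(b)\le g_t(\hat y_t-b)-\kappa g_t^2(\hat y_t-b)^2,\tag{5}$$
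with $\kappa=0$ in the convex case.

**Step 2: Choosing the models.** We have $\sup_{\mathcal X}|P_{\mathcal X}|\le C\|f\|_p$. By Lemma 1(b) and telescoping, if $x_t\in Q$ then the rescaled coefficients of $P_Q$ are at most $C(\|f\|_p+W_0(x_t+u))$ in absolute value. If one of them exceeds $T^2$, then $C\Psi_n(u)\ge2T$ and we are done.

Otherwise, rounding gives $h_Q\in\mathcal H_Q$ within $C/T$ of $[P_Q]$ on each visited cube of level at most $J$. Let $\bar y_t=h_Q(x_t)$ for the cube $Q\in\mathcal D_J$ containing $x_t$. Lemma 1(b) yields
$$\sum_t\big(\ell_t(\bar y_t)-\ell_t([f_u(x_t)])\big)\le C+C\sum_tW_J(x_t+u).$$
It remains to bound $R'=\sum_t(\ell_t(\hat y_t)-\ell_t(\bar y_t))$.

For a visited $Q\ne\mathcal X$, the Euclidean norm of $h_{Q^+}-h_Q$ over the rounds in $Q$ is at most
$$v_Q:=\min\{2,\ C(e_u(Q^+)+1/T)\}\sqrt{N_Q}\ \in[1/T,\,2\sqrt T].$$
Choose the corresponding link with $\eta\in(1/(4v_Q),1/(2v_Q)]$. Its stake is never clipped, so (4) gives
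$$\sum_{t:x_t\in Q}g_t(h_{Q^+}-h_Q)(x_t)\le C\Lambda v_Q.\tag{6}$$
The sum of $v_Q$ over the visited children of a cube $Q'$ is at most $C(e_u(Q')\sqrt{N_{Q'}}+N_{Q'}/T)$. The terms $N_{Q'}/T$ add up to $J$ over the levels $j<J$.

**Step 3: Convex losses.** Apply (4) to the anchor $h_{\mathcal X}$ with $\eta\in(1/(8\sqrt T),1/(4\sqrt T)]$. This gives $\sum_tg_t(\hat y_t-h_{\mathcal X}(x_t))\le C\Lambda\sqrt T$. Adding (6) over all visited cubes makes the left side telescope to $\sum_tg_t(\hat y_t-\bar y_t)$. By (5), $R'\le C\Psi_n(u)$.

**Step 4: Exp-concave losses.** We may assume $T\ge1/\kappa$, since otherwise the regret is at most $2/\kappa$. Call a cube of level $j<J$ *heavy* if $e_u(Q)\sqrt{N_Q}>1$, and let $H$ be the number of heavy cubes. The maximal dyadic cubes containing no heavy cube form a partition $\mathcal L$ of $\mathcal X$. Their levels are at most $J$, and $|\mathcal L|\le1+2^dJH$.

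Let $c_t=h_L(x_t)$, where $x_t\in L\in\mathcal L$. Let $v$ be the sum of $v_Q$ over the visited cubes of level at most $J$ that are strictly contained in a member of $\mathcal L$. The parents of these cubes are not heavy. Hence each such $v_Q$ is at most $C$, and
$$H+v\le C\sum_{j<J}\sum_{Q\in\mathcal D_j}\Phi(e_u(Q),N_Q)+CJ,$$
where the term $CJ$ is needed only for $v$. By (6) and the Cauchy–Schwarz inequality,
$$\sum_tg_t(c_t-\bar y_t)\le C\Lambda v,\qquad \sum_t(c_t-\bar y_t)^2\le CJv.$$
Apply (4) to the anchors $h_L$ with $\eta\in(\kappa/4,\kappa/2]$, and use $(a+b)^2\le2a^2+2b^2$:
$$\sum_tg_t(\hat y_t-c_t)\le\frac{4\Lambda|\mathcal L|}{\kappa}+\kappa\sum_tg_t^2(\hat y_t-\bar y_t)^2+\kappa\sum_t(c_t-\bar y_t)^2.$$
The middle term cancels against the quadratic term in (5). Therefore $R'\le C\Lambda|\mathcal L|+C(\Lambda+J)v\le C\Psi_n(u)$. ∎

## C Proof of Theorem 1

**Step 1: Lower-bounding the Hölder regret.** We show that, for every $j\ge0$,
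$$V_T\ge c\sum_{Q\in\mathcal D_j}\Phi(2^{-js},N_Q).\tag{7}$$
Split $\mathcal D_j$ into $2^d$ classes according to the parities of the cube indices. Keep the visited cubes of the class with the largest share of the sum. They admit rescaled smooth bumps $\varphi_Q$, with disjoint supports and equal to 1 on $Q$. By (2), $\sum c_Q\varphi_Q$ lies in the unit Hölder ball whenever all $|c_Q|\le c_02^{-js}$, for a small constant $c_0\le1$.

Give independent uniform labels in $\{-1,1\}$ to the rounds in these cubes, and zero losses to the other rounds. Let $Y_Q$ be the sum of the labels in $Q$, so that $\mathbb E|Y_Q|\ge\sqrt{N_Q/2}$ by Khintchine's inequality. In expectation, no forecaster does better than predicting zero. Give $c_Q$ the sign of $Y_Q$.

- With the absolute loss, take $|c_Q|=c_02^{-js}$. The competitor gains $|c_QY_Q|$ over the zero prediction.
- With the square loss, take $|c_Q|=c_0\min\{2^{-js},N_Q^{-1/2}\}$. The gain is $(2|c_QY_Q|-c_Q^2N_Q)/4$, whose mean is at least $c|c_Q|\sqrt{N_Q}$.

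Summing over $Q$ proves (7).

**Step 2: Integrating over positions.** Since $|U|=1$, Lemma 1(a,b) gives
$$\big\|u\mapsto\Phi(e_u(Q),N_Q)\big\|_{L^p(U)}\le C\Phi(2^{-js},N_Q),\qquad Q\in\mathcal D_j.$$
The last two terms of (3) have norm at most $C(2^{n-sn^2}+1)\le C$. Also, (7) with $j=0$ gives $1\le\Phi(1,T)\le CV_T$. Minkowski's inequality and (7) therefore yield $\|\Psi_n\|_{L^p(U)}\le Cn^6V_{2^n}$.

As $V_T$ is nondecreasing, Proposition 1 gives the first claim. The second follows from Markov's inequality and the Borel–Cantelli lemma. ∎

## D Proofs of the upper bounds in Theorems 2 and 3

From now on, constants may also depend on $f$, on the inputs and on the measure $\nu$. A probability measure is *$D$-Frostman* if every ball of radius $r$ has mass $O(r^D)$. A Borel set of Hausdorff dimension greater than $D$ carries such a measure. Conversely, a set to which such a measure gives positive mass has dimension at least $D$ [22, Ch. 8].

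**Step 1: A criterion for $\nu(\mathcal E_\alpha)=0$.** By Proposition 1, Markov's inequality and the Borel–Cantelli lemma, it suffices to prove
$$\int\Psi_n\,d\nu\le Cn^C\,2^{n\rho(\alpha)}\qquad\text{for all }n\ge1.\tag{8}$$
We claim that (8) follows from two conditions. The first is that, for some $\gamma>0$,
$$\sup_x\int\omega_j(x+u)\,d\nu(u)\le C2^{-j\gamma}.\tag{9}$$
The second is that, whenever $\mu$ is uniform on the lower corners of $m$ visited cubes of $\mathcal D_j$,
$$\iint\omega_j(x+u)\,d\mu(x)\,d\nu(u)\le Cm^{-\alpha}.\tag{10}$$

Indeed, (9) bounds the integral of the last two terms of (3) by a constant, and $\Phi(1,T)\le T^{\rho(\alpha)}$. At each level, split the visited cubes into $n+1$ groups according to $\lfloor\log_2N_Q\rfloor$. A group of $m$ cubes has $m\le T$ and $N_Q\le2T/m$. By Lemma 1(b) and (10), its contribution to the double sum in (3) has integral at most $C\sqrt T\,m^{1/2-\alpha}$. In the exp-concave case the contribution is also at most $m$. Maximizing over $1\le m\le T$ gives $CT^{\rho(\alpha)}$ in both cases, which proves (8).

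**Step 2: Proof of Theorem 2(i).** Let $\nu$ be $D$-Frostman, and put $h=2^{-j}$ and $\gamma=s-(d-D)/p$. The probability density $\chi_j*\mu*\nu$ is bounded by
$$\min\{\|\chi_j*\mu\|_\infty,\|\chi_j*\nu\|_\infty\}\le Ch^{-d}\min\{1/m,h^D\}.$$
A probability density $K$ satisfies $\|K\|_{p'}\le\|K\|_\infty^{1/p}$. By Lemma 1(c), the left side of (10) is thus at most $CA$, where
$$A=h^{s-d/p}\min\{1/m,h^D\}^{1/p}.$$
The same argument with a point mass $\mu$ gives (9) when $\gamma>0$. Since $m\le Ch^{-\delta}$, we have three estimates.

1. If $\gamma>0$, then $A\le h^\gamma\le Cm^{-\gamma/\delta}$.
2. If $\gamma>0$ and $s\le d/p$, then $A\le m^{-\gamma/D}$. For $h\le m^{-1/D}$, use $A\le h^\gamma$. For $h>m^{-1/D}$, use $A\le h^{s-d/p}m^{-1/p}$.
3. If $s>d/p$, then $A\le h^{s-d/p}m^{-1/p}\le Cm^{-\alpha_0}$, even for $D=0$.

Estimate 1, applied to Lebesgue measure on unit cubes, shows that $\mathcal E_\alpha$ is null for $\alpha\le s/\delta$. Estimate 3, applied to point masses, shows that it is empty when $s>d/p$ and $\alpha\le\alpha_0$.

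In the remaining cases, suppose $\dim_H\mathcal E_\alpha>D>D(\alpha)$, and let $\nu$ be a $D$-Frostman measure on $\mathcal E_\alpha$. If $\alpha>\alpha_0$, then $\gamma>\alpha\delta$, and estimate 1 gives (10). If $\alpha\le\alpha_0$ and $s\le d/p$, then
$$\gamma/D=1/p-(d/p-s)/D\ge\alpha,$$
and estimate 2 gives (10). In either case $\nu(\mathcal E_\alpha)=0$, a contradiction. Taking $\delta=d$ also gives the upper bound in Theorem 3(i).

**Step 3: The upper bound in Theorem 3(iii).** Suppose $|\hat\nu(\xi)|\le C|\xi|^{-D/2}$ with $d-sp<D<d$. Put $K=\chi_j*\mu$ and $r=hm^{1/d}\le1$. Then $\|K\|_1=1$ and $\|K\|_2^2\le Cr^{-d}$. Splitting Plancherel's formula at $|\xi|=1/r$ gives
$$\|K*\nu\|_2^2\le C\int_{|\xi|\le1/r}|\xi|^{-D}d\xi+Cr^D\|K\|_2^2\le Cr^{D-d}.$$
For $p\ge2$ we have the interpolation inequality
$$\|F\|_{p'}\le\|F\|_1^{1-2/p}\|F\|_2^{2/p}.\tag{11}$$
By Lemma 1(c), the left side of (10) is therefore at most $Ch^sr^{(D-d)/p}=Cm^{-s/d}r^\gamma$, where $\gamma=s-(d-D)/p>0$. This proves (10), and the case of a point mass proves (9). Hence $\nu(\mathcal E_\alpha)=0$.

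**Step 4: The upper bound in Theorem 3(ii).** We use the fact that random sets have small Fourier coefficients, as in [23]. Let $\mu_T$ be the empirical measure of the inputs and $\lambda$ the uniform measure on $\mathcal X$. Almost surely, for all large $T=2^n$,
$$\max_{Q\in\mathcal D_j}N_Q\le nT2^{-jd}\ \text{ whenever }2^{jd}\le T,\qquad
\sup_{|\xi|\le2^J}|\hat\mu_T(\xi)-\hat\lambda(\xi)|\le\frac{Cn}{\sqrt T}.\tag{12}$$
For the first bound, Chernoff's inequality gives failure probability at most $(e/n)^n$ for each of at most $2T$ cubes. For the second, apply Hoeffding's inequality on a $1/T$-net with $2^{O(n^2)}$ points, and note that $\hat\mu_T-\hat\lambda$ is $C$-Lipschitz. Both failure probabilities are summable in $n$. This event does not involve $f$.

Fix such inputs, and let $\nu$ be $D$-Frostman with $D>d-sp$. Condition (9) holds by Step 2, and it makes each $\Psi_n$ integrable. So it remains to bound the double sum in (3) for large $n$.

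If $2^{jd}\le T$, Lemma 1(a,b) gives $\sum_{Q\in\mathcal D_j}e_u(Q)\le C2^{j(d-s)}$ for every $u$. Since $s<d/2$,
$$\sum_{Q\in\mathcal D_j}e_u(Q)\sqrt{N_Q}\le C\sqrt{nT}\,2^{j(d/2-s)}\le C\sqrt n\,T^{1-s/d}.$$

Now let $2^{jd}>T$ and $j<J$. Fix a Schwartz function $\phi\ge\chi_0$ with Fourier support in the unit ball, and put $\phi_j=2^{jd}\phi(2^j\cdot)$. The Frostman condition gives $\|\phi_j*\nu\|_2^2\le C2^{j(d-D)}$. By Plancherel's formula, (12) and (11),
$$\|\phi_j*\nu*(\mu_T-\lambda)\|_{p'}\le CnT^{-1/p}2^{j(d-D)/p}.$$
Moreover $\|\phi_j*\nu*\lambda\|_{p'}\le C$. Using $\sqrt{N_Q}\le N_Q$ and Lemma 1(b,c), we obtain
$$\int\sum_{Q\in\mathcal D_j}e_u(Q)\sqrt{N_Q}\,d\nu\le CT\big(2^{-js}+nT^{-1/p}2^{-j\gamma}\big)\le CnT^{1-s/d}.$$
Thus (8) holds, and $\mathcal E_\alpha$ carries no $D$-Frostman measure with $D>d-sp$. ∎

## E Proofs of the lower bounds in Theorems 2 and 3

All the lower bounds use a set of inputs $Z$ and a set of positions $E$ whose sumset is small.

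**Lemma 2.** Fix the inputs, a probability measure $\nu$ on a compact set $E$, and $\beta>0$. In the convex case assume $\beta<1/2$. Suppose that, for arbitrarily large $m$, there are $h\in(0,1]$ and a set $Z\subset\mathcal X$ of $m$ points at mutual sup-norm distance at least $h$, such that:

1. $Z+E$ is covered by $M$ cubes of side $h$, with $h^{d/p-s}M^{1/p}\le Cm^\beta$;
2. each point of $Z$ occurs at least $r$ times among the first $T\le Cmr$ inputs, where $r=1$ if $\beta<1/2$ and $r=\lceil m^{2\beta}\rceil$ otherwise.

Then, for every forecaster, there is a continuous $f\in B^s_{p\infty}$ with $|f|\le1/2$ and
$$\limsup_{T\to\infty}\frac{\log(1+\bar R_T(u))}{\log T}\ge\rho(\beta)\qquad\text{for }\nu\text{-almost every }u.$$

*Proof.* **A random competitor.** Choose such configurations $(m_k,h_k,Z_k,M_k)$, $k\ge1$, with $m_k\ge2^{k^2}$. Let $\theta\ge0$ be smooth and supported in $(-1,1)^d$, with $\sum_{i\in\mathbb Z^d}\theta(\cdot-i)=1$. With independent uniform signs $\sigma_{k,i}$, set
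$$\psi_k(y)=\sum_i\sigma_{k,i}\,\theta(2y/h_k-i),\qquad a_k=2^{-k-1}m_k^{-\beta},\qquad f=\sum_{k\ge1}a_k\psi_k.$$
The first sum runs over the at most $CM_k$ bumps whose support meets $Z_k+E$. We have $|\psi_k|\le1$ and
$$\|\psi_k\|_p+h_k^S\|D^S\psi_k\|_p\le C(M_kh_k^d)^{1/p}.$$
Taking $g=0$ or $g=\psi_k$ in (2) gives $\|\psi_k\|_{s,p}\le Cm_k^\beta$. Hence every realization of $f$ is continuous, is bounded by $1/2$, and belongs to $B^s_{p\infty}$.

**The losses.** Fix $u\in E$ and $k$, and drop the index $k$. The values $\zeta_z=\psi(z+u)$, $z\in Z$, involve disjoint sets of signs, so they are independent and symmetric. At most $2^d$ bumps are active at a point, and $|\zeta_z|=1$ when their signs agree. Thus $\mathbb E|\zeta_z|\ge c$.

For each $z$, select $r$ rounds $t\le T$ with $x_t=z$, and draw $r$ fresh uniform signs with sum $Y_z$. Multiply these signs by $\operatorname{sign}(\zeta_z)\operatorname{sign}(Y_z)$, breaking ties by fair coins, and call the results $\varepsilon_t$. The $\varepsilon_t$ are independent uniform signs, and they are independent of $F=f-a\psi$. Moreover,
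$$\Gamma:=a\sum_t\varepsilon_t\psi(x_t+u)=a\sum_z|\zeta_z||Y_z|.$$
The variables $|\zeta_z||Y_z|$ are independent, with mean at least $c\sqrt r$ and second moment at most $r$. By Chebyshev's inequality, with probability tending to one as $k\to\infty$,
$$\Gamma\ge c\,am\sqrt r=(mr)^{\rho(\beta)-o(1)}.$$
On the selected rounds, use the labels $y_t=F(x_t+u)+\varepsilon_t/2\in[-1,1]$. Use zero losses elsewhere.

**The regret.** Put $q_t=\hat y_t-F(x_t+u)$. Given $F$, this sequence is bounded and predictable with respect to $(\varepsilon_t)$.

With the absolute loss, $R_T(f_u)\ge\Gamma-\sum_t\varepsilon_tq_t$. Here $r=1$, so the last sum has variance $O(m)$. It is negligible because $\beta<1/2$.

With the square loss,
$$4R_T(f_u)\ge\Gamma-a^2mr-\sum_t(\varepsilon_tq_t-q_t^2).$$
The second term is negligible because $a\sqrt r\to0$. The last sum exceeds $w$ with probability at most $e^{-2w}$, since $\mathbb E\exp\sum_t(2\varepsilon_tq_t-2q_t^2)\le1$.

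In both cases, $\bar R_T(u)\ge T^{\rho(\beta)-o(1)}$ with probability tending to one. For each $u\in E$, this therefore happens almost surely for infinitely many $k$. Fubini's theorem gives a realization of $f$ that works for $\nu$-almost every $u$. ∎

In the range considered, $\rho$ is strictly decreasing. So Lemma 2 gives $\nu(\mathcal E_\alpha)=1$ whenever $\beta<\alpha$.

**Proof of Theorem 2(ii).** It suffices to treat $D$ close to $D(\alpha)$. Then $D<d$ and
$$0<\beta_0:=\frac{s-(d-D)/p}{\min\{D,\delta\}}<\alpha.$$
We use sets with restricted digits, in the spirit of [24]. Let $b$ be a large power of two, and put $A_0=\lfloor b^{\min\{D,\delta\}/d}\rfloor$ and $A_1=\lceil b^{D/d}\rceil$. Define
$$Z_k=\Big\{\sum_{l=1}^kz_lb^{-l}:z_l\in\{0,\dots,A_0-1\}^d\Big\},\qquad
E=\Big\{\sum_{l\ge1}u_lb^{-l}:u_l\in\{0,\dots,A_1-1\}^d\Big\}.$$
Independent uniform digits define a $D$-Frostman measure on $E$. The set $Z_k$ has $m=A_0^{dk}$ points, separated by $h=b^{-k}$. Adding digit by digit shows that $Z_k+E$ is covered by $(2A_1)^{dk}$ cubes of side $h$. So condition 1 holds with
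$$\beta=\frac{(s-d/p)\log b+(d/p)\log(2A_1)}{d\log A_0}.$$
This tends to $\beta_0$ as $b\to\infty$, so we can fix $b$ with $0<\beta<\alpha$.

List $Z_1,Z_2,\dots$ in order, repeating each point the required $r$ times. The block lengths grow geometrically, so condition 2 holds. These inputs meet $A_0^{dk}\le b^{k\delta}$ dyadic cubes of side $b^{-k}$, and hence have dimension at most $\delta$. Lemma 2 gives $\dim_H\mathcal E_\alpha\ge D$. ∎

**The lower bound in Theorem 3(i).** Take $d-sp<D<(d-sp)/(1-\alpha p)$. Then $D<d$, and $\beta=1/p-(d/p-s)/D$ lies in $(0,\alpha)$. Choose positive integers $n_k$ and $l_k=\lceil n_kd/D\rceil$ with $n_{k+1}\ge kl_k$.

Let $E\subset[0,1]^d$ consist of the points whose coordinates have binary expansions vanishing at all positions in $\bigcup_k(n_k,l_k]$. The free positions have lower density $D/d$. Independent uniform free digits therefore define a measure that is $D'$-Frostman for every $D'<D$.

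Let $Z$ be the grid formed by the first $m=2^{n_kd}$ inputs, and let $h=2^{-l_k}\le m^{-1/D}$. Since $E\subset Z+[0,h]^d$ and $|Z+Z|\le2^dm$, the set $Z+E$ is covered by $2^dm$ cubes of side $h$. Lemma 2 applies and gives $\Delta(\alpha)\ge D$. ∎

**The lower bounds in Theorem 3(ii) and (iii).** Let $s<d/p$, and let the inputs be pairwise distinct, as i.i.d. uniform inputs almost surely are. Let $E$ be any compact set of upper box dimension less than some $D'<d-sp$, and let $Z$ consist of the first $m$ inputs. Then $M\le Cmh^{-D'}$, so
$$h^{d/p-s}M^{1/p}\le Cm^{1/p}h^{(d-sp-D')/p}\longrightarrow0\qquad\text{as }h\to0.$$
Lemma 2 therefore applies for every $\beta\in(0,1/2)$ and every probability measure on $E$.

For each $D\in(0,d)$ there is a compact set whose Fourier, Hausdorff and upper box dimensions all equal $D$. Indeed, take the image of a self-similar Cantor set of dimension $HD$ under an $\mathbb R^d$-valued fractional Brownian motion of index $H<1/d$. Almost surely its Fourier and Hausdorff dimensions equal $D$ [25, Ch. 18], and Hölder continuity bounds its box dimension by $D$. Letting $D\uparrow d-sp$ proves both lower bounds. ∎

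**Two further consequences.** Taking $E=\{0\}$ in the last proof shows that, when $s<d/p$, no forecaster guarantees a fixed exponent below one against all competitors. This argument is valid for every $p\ge1$.

For the hyperplane claim of Section 4.2, take $E=[0,1]^{d-1}\times\{0\}$ and list the dyadic grids of $E\cap\mathcal X$ in order. Then $m=h^{-(d-1)}$ and $M\le Cm$, so Lemma 2 applies to surface measure with $\beta=(s-1/p)/(d-1)$.
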